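# The Price of State-Dependent Noise: Exact Limits of Gauge Matching under Dense Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauge Matching approximates the posterior of a latent stochastic differential equation (SDE) by a process with Gaussian one-time marginals and a learned marginal-preserving drift, the gauge. It accepts state-dependent noise, but its exactness guarantee covers only linear models with additive noise. We compute the limit of its approximation gap as observations become dense on a fixed interval, and compare it with the best of *all* processes with Gaussian marginals. We assume a bounded drift and a bounded, smooth, uniformly elliptic diffusion coefficient with bounded derivatives. The data come from the model, with the full state observed on a regular grid. For fixed Gaussian observation noise, both gaps converge to the same explicit integral along the latent path, which is $\frac14\int g'(Z_t)^2\,dt$ for a scalar diffusion coefficient $g$. No state-dependent gauge lowers this limit, whereas a vanishing skewness correction of the marginals removes it. For noise-free observations, the two limits differ in general. We compute both and give a closed-form gauge field of degree two that attains the smaller one.

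## 1 Introduction

Simulation-free variational inference for latent SDEs prescribes the one-time marginals of the posterior process, usually as Gaussians, and derives a drift from them (Course & Nair, 2023; Bartosh et al., 2025). Many drifts generate the same marginals, and the choice among them is called the gauge. Helmholtz-SDE computes the gauge for additive noise (Smith et al., 2026). Gauge Matching learns an affine gauge field and also handles state-dependent noise (Bartosh & Naesseth, 2026). Both have zero approximation gap for linear-Gaussian models.

For state-dependent noise, this leaves two questions. The first is how large the gap is. The second is whether the state-dependent gauges of Bartosh & Naesseth (2026, Appendix B.1), whose usefulness they leave open, can reduce it. Dense observations appear to be the most favorable case: the posterior concentrates, the coefficients are almost constant where it has mass, and its marginals become Gaussian. One might therefore expect the gap to vanish.

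We show that in general it does not, and we answer both questions in this limit for the fully observed, uniformly elliptic models of Section 2. With noisy observations, the gap converges to an explicit quadratic form in the derivative of the diffusion matrix, integrated along the latent path. Gauge Matching is then asymptotically optimal among all processes with Gaussian marginals, and slightly skewed marginals close the remaining gap. With noise-free observations, the derivative splits into two parts. A quadratic gauge field removes the cost of one part, and no gauge reduces the cost of the other. Section 6 describes the closest earlier results.

## 2 Background

### 2.1 Latent SDEs under Dense Observations

The prior process, with law $\mathbb P$, solves
$$dZ_t=h(t,Z_t)\,dt+g(Z_t)\,dW_t,\qquad Z_0\sim p_0,\qquad t\in[0,T],$$
in $\mathbb R^d$. We write $\Sigma=gg^\top$, $G=\Sigma^{-1}$ and $|u|_A^2=u^\top Au$. We assume throughout that:

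- $h$ is bounded and measurable;
- $g$ and all its derivatives are bounded, and $\Sigma$ is uniformly positive definite;
- $p_0$ is a non-degenerate Gaussian.

A path $Z^*\sim\mathbb P$ generates the observations $X=(x_0,\dots,x_n)$ through
$$x_i=Z^*_{t_i}+\varepsilon_i,\qquad t_i=i\Delta,\qquad \Delta=T/n,$$
with independent errors $\varepsilon_i\sim\mathcal N(0,R)$. The matrix $R$ does not depend on $n$ and is either positive definite or zero. Let $Q^\dagger$ be the law of the true posterior process. The *gap* of a family $\mathcal Q$ of path laws is
$$\operatorname{gap}_n(\mathcal Q)=\inf_{Q\in\mathcal Q}D_{\mathrm{KL}}(Q\,\|\,Q^\dagger).$$
For $R\succ0$, the negative evidence lower bound (ELBO) is
$$\mathcal L(Q)=D_{\mathrm{KL}}(Q\,\|\,\mathbb P)-\sum_i\mathbb E_Q\log\mathcal N(x_i\mid Z_{t_i},R)=D_{\mathrm{KL}}(Q\,\|\,Q^\dagger)-\log p(X).$$
The gap is therefore the slack that remains with unlimited network capacity and perfect optimization. Limits as $n\to\infty$ are in (outer) probability under the joint law of $Z^*$ and the errors.

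### 2.2 Marginals and Gauges

If densities $q$ and a velocity $v$ satisfy $\partial_tq+\nabla\cdot(qv)=0$, then $q$ solves the Fokker–Planck equation with diffusion matrix $\Sigma$ and drift
$$f=v+\tfrac12\Sigma\nabla\log q+\tfrac12\nabla\cdot\Sigma.\tag{1}$$
Gauge Matching takes $q=\mathcal N(m,LL^\top)$ and
$$v=\dot m+\dot L\eta+L\Omega\eta,\qquad \eta=L^{-1}(z-m),\tag{2}$$
with $m,L$ continuously differentiable and $\Omega$ continuous and skew-symmetric. We denote this family by $\mathcal A$, for affine. A state-dependent gauge adds to (2) a field $L(\nabla_\eta\cdot\tilde\Omega+\tilde\Omega\eta)$ with skew-symmetric $\tilde\Omega(t,\eta)$, where the divergence is taken column-wise.

We compare $\mathcal A$ with the family $\mathcal G$ of all path laws with Gaussian one-time marginals. It contains every fixed, learned or state-dependent gauge, as well as non-Markov processes. For $R=0$, the marginals are point masses at the observation times, and (2) is imposed between them.

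## 3 Noisy Observations

**The Noise Tensor.** Fix $z$ and choose linear coordinates in which $\Sigma(z)=I$. In these coordinates, define
$$S_{abc}=\partial_c\Sigma_{ab}(z),\qquad \bar S_{abc}=\tfrac13(S_{abc}+S_{bca}+S_{cab}),\qquad S^\circ=S-\bar S.$$
Thus $\bar S$ is the totally symmetric part of $S$. The Frobenius norms $|\bar S|$ and $|S^\circ|$ do not depend on which such coordinates are chosen. For $R\succ0$, choose them so that also $R=\operatorname{diag}(\lambda_1^2,\dots,\lambda_d^2)$ with $\lambda_a>0$, and set
$$\gamma_R(z)=\frac1{48}\sum_{a,b,c}\frac{(\lambda_cS_{abc}+\lambda_aS_{bca}+\lambda_bS_{cab})^2}{\lambda_a\lambda_b+\lambda_b\lambda_c+\lambda_c\lambda_a}.\tag{3}$$
If $R$ is proportional to $\Sigma(z)$, then $\gamma_R(z)=|\bar S|^2/16$.

**Theorem 1 (Gap under Noisy Observations).** *Under the assumptions of Section 2.1 with $R\succ0$, both $\operatorname{gap}_n(\mathcal A)$ and $\operatorname{gap}_n(\mathcal G)$ converge to*
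$$\Lambda=\int_0^T\gamma_R(Z_t^*)\,dt$$
*(proof in Appendix B).*

The rate $\gamma_R$ does not involve the drift and is unchanged when $R$ is multiplied by a positive constant. For additive noise it vanishes, so Gauge Matching is asymptotically exact for every bounded drift, however nonlinear. When $\Lambda>0$, no gauge improves on it. A small change of the marginals does.

**Theorem 2 (Skewed Marginals).** *In the setting of Theorem 1, there are posterior processes $Q_n$ with $D_{\mathrm{KL}}(Q_n\,\|\,Q^\dagger)\to0$ and marginals*
$$\mathcal N(z\mid m,P)\big(1+\Delta^{1/4}\chi_n(m,\eta)\big),\qquad\eta=P^{-1/2}(z-m).$$
*Here $m,P$ depend on time and the data, $\chi_n$ is an explicit cubic Hermite polynomial in $\eta$ cut off outside a ball, and $\Delta^{1/4}\sup|\chi_n|\to0$ (proof in Appendix B).*

The velocity of this family is explicit as well, and its expectations are weighted Gaussian expectations, so its ELBO remains simulation-free. By Pinsker's inequality, Theorem 2 also shows that the true marginals approach Gaussians in total variation, uniformly in time. Requiring them to be exactly Gaussian still costs $\Lambda$ nats.

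**Why the Gauge Cannot Help.** Up to boundary terms, the path-space divergence to a reversible prior is a kinetic energy plus a Fisher information (Lemma 6). The gauge enters only the kinetic energy, which an affine field minimizes up to a vanishing error. State-dependent noise makes the Fisher information favor a skewness of order $\Delta^{1/4}$. Omitting it costs order $\Delta^{1/2}$ nats per correlation time of the posterior, and this time is itself of order $\Delta^{1/2}$.

## 4 Noise-Free Observations

For $R=0$, the posterior covariance grows and collapses between every two observations. The kinetic energy then contributes at the same order as the Fisher information, and the two families separate.

**Theorem 3 (Gap under Noise-Free Observations).** *Under the assumptions of Section 2.1 with $R=0$,*
$$\operatorname{gap}_n(\mathcal A)\to\frac1{48}\int_0^T\big(7|\bar S|^2+|S^\circ|^2\big)(Z_t^*)\,dt,\qquad \operatorname{gap}_n(\mathcal G)\to\frac7{48}\int_0^T|\bar S|^2(Z_t^*)\,dt.$$
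*The second limit is attained by a gauge field of degree two (proof in Appendix C).*

**The Optimal Gauge.** Write $t=t_i+s\Delta$, use coordinates in which $\Sigma(x_{i+1})=I$, and take $L$ to be the symmetric square root of the covariance. The generator that attains the second limit is
$$\tilde\Omega_{ab}(t,\eta)=\frac{2s-1}{6\sqrt{\Delta\, s(1-s)}}\sum_c\big(\partial_a\Sigma_{bc}-\partial_b\Sigma_{ac}\big)(x_{i+1})\,\eta_c.\tag{4}$$
It depends only on the diffusion matrix and does not have to be learned. Gauges of higher degree bring no further gain in the limit.

**Corollary 4 (Exactness Requires Additive Noise).** *In the setting of Theorem 3, $\operatorname{gap}_n(\mathcal G)\to0$ if and only if $\Sigma$ is constant (proof in Appendix C.4).*

## 5 Examples

**Diagonal and Scalar Noise.** Table 1 evaluates the limits for two common structures. Diagonal noise $\operatorname{diag}(g_j(z_j))$ is the structure used in the state-dependent experiments of Bartosh & Naesseth (2026). Its only nonzero entries are $S_{jjj}=2g_j'$, so $S^\circ=0$ and state-dependent gauges give no asymptotic gain in either regime. For scalar noise $g(z)I$, one finds $|\bar S|^2=\frac43(d+2)|\nabla g|^2$ and $|S^\circ|^2=\frac83(d-1)|\nabla g|^2$.

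*Table 1: Limiting gap per unit time. In the second column, $R$ is diagonal for diagonal noise and isotropic for scalar noise.*

| Diffusion coefficient | $R\succ0$: Gauge Matching or best gauge | $R=0$: Gauge Matching | $R=0$: best gauge |
|---|---|---|---|
| constant | $0$ | $0$ | $0$ |
| $\operatorname{diag}(g_j(z_j))$ | $\frac14\sum_j(g_j')^2$ | $\frac7{12}\sum_j(g_j')^2$ | $\frac7{12}\sum_j(g_j')^2$ |
| $g(z)I$ | $\frac{d+2}{12}\lVert\nabla g\rVert^2$ | $\frac{3d+4}{12}\lVert\nabla g\rVert^2$ | $\frac{7(d+2)}{36}\lVert\nabla g\rVert^2$ |

**A Gap That Is Entirely Gauge.** Let $d=2$ and $R=0$. On a disc around the origin, take
$$\Sigma(z)=\frac{I+zz^\top}{1+|z|^2},\qquad G(z)=(1+|z|^2)I-zz^\top,$$
and extend $\Sigma$ so that the assumptions hold. The form $u^\top G(z)u=|u|^2+(z_1u_2-z_2u_1)^2$ is constant as $z$ moves in the direction $u$, so $\bar S=0$. At $z=(\varrho,0)$, the nonzero entries of $S$ are $S_{221}=-2\varrho/(1+\varrho^2)$ and $S_{122}=S_{212}=\varrho/(1+\varrho^2)$. By rotational symmetry, on the event that $Z^*$ stays in the disc,
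$$\operatorname{gap}_n(\mathcal A)\to\frac18\int_0^T\frac{|Z^*_t|^2}{(1+|Z^*_t|^2)^2}\,dt>0,\qquad \operatorname{gap}_n(\mathcal G)\to0.$$

## 6 Related Work

**Gaps of Simulation-Free Methods.** Smith et al. (2026, Theorem 1) and Bartosh & Naesseth (2026, Corollary 4) prove exactness in the conjugate setting. Smith et al. also show that particular fixed gauges can have an unbounded gap, and they note that Gaussian marginals generally leave a gap outside that setting. Our proofs use their Hermite–Helmholtz decomposition, and (4) is an instance of the state-dependent generators of Bartosh and Naesseth. Boufalis et al. (2026) study mixture marginals empirically. Our lower bounds hold after optimizing over all Gaussian marginals and all gauges, and matching constructions attain them.

**Short Bridges.** The closest observation that we know of is Remark 3.4 of Pfohl et al. (2026). For one-dimensional bridge matching, which has a different objective, they obtain by formal expansion a drift error proportional to $gg'(\eta^2-1)$ that persists as $\Delta\to0$. Theorem 3 determines, in every dimension, how much of such an error a gauge can remove. Gaussian fluctuations of short bridges are studied by Bailleul et al. (2015), and guided bridge proposals by Schauer et al. (2017).

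**Skewness and the Action.** In finite dimension, cubic terms are known to govern the error of Gaussian approximations (Katsevich & Rigollet, 2024) and motivate skewed ones (Durante et al., 2024). That error vanishes as data accumulate, whereas here it adds up along the path. The splitting of relative entropy into kinetic energy and Fisher information goes back to Nelson (1967) and Föllmer (1986); see also Chen et al. (2016).

## 7 Conclusion

For densely and fully observed elliptic models with bounded coefficients, we determined how far Gauge Matching can be improved while its marginals remain Gaussian. With fixed observation noise it is already asymptotically optimal. With noise-free observations, the possible gain is exactly $\frac1{48}\int|S^\circ|^2\,dt$, and (4) achieves it. Partial observations, unbounded coefficients, observation noise that shrinks with $n$, and the effect of the gap on learned parameters are not covered.

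## A Preliminaries

This appendix recalls Girsanov's formula, reduces the theorems to one convenient prior drift, and rewrites the ELBO for that drift. Inside expectations, $\Sigma$ and $G$ are evaluated at the random state unless an argument is shown. We write $\nu$ for the standard Gaussian density, and $\mathrm{He}_{ab}=\partial_{ab}\nu/\nu$ and $\mathrm{He}_{abc}=-\partial_{abc}\nu/\nu$ for the Hermite polynomials.

### A.1 Girsanov's Formula

Let $\mathbb P$ solve a well-posed martingale problem with coefficients $h,\Sigma$. If $D_{\mathrm{KL}}(Q\|\mathbb P)<\infty$, then $Q$ has diffusion matrix $\Sigma$ and an adapted drift. The divergence equals the initial divergence plus half the expected time integral of the squared $G$-norm of the drift difference (Léonard, 2012). Let $f(t,Z_t)$ be the conditional expectation of this drift given $Z_t$. The marginals $q$ solve the Fokker–Planck equation for $f$, and Jensen's inequality gives
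$$D_{\mathrm{KL}}(Q\|\mathbb P)\ge D_{\mathrm{KL}}(q_0\|p_0)+\frac12\int\mathbb E_q|f-h|_G^2\,dt.\tag{5}$$

Conversely, let $q$ be a weakly continuous solution of that equation with $\int\mathbb E_q|f|\,dt<\infty$. By the superposition principle (Trevisan, 2016), some solution $Q$ of the SDE with drift $f$ has marginals $q$. If the right-hand side of (5) is finite, Girsanov's theorem gives equality for this $Q$. All processes that we construct are defined in this way.

### A.2 Removing the Drift

**Lemma 5 (Change of Drift).** *Let $Q_1^\dagger,Q_2^\dagger$ be the posteriors for two bounded drifts with the same $g,p_0,R$. For every $\theta\ge1$,*
$$D_{\mathrm{KL}}(Q\|Q_1^\dagger)\le(1+1/\theta)\,D_{\mathrm{KL}}(Q\|Q_2^\dagger)+o(1)$$
*for all $Q$. The last term does not depend on $Q$ and vanishes in probability under either model.*

*Proof.* Write $d\mathbb P_1/d\mathbb P_2=e^Y$. The drifts are bounded, so $Y$ has all exponential moments. Put $Y_n=Y-\mathbb E_2[Y\mid X]$, so that $dQ_1^\dagger/dQ_2^\dagger$ is proportional to $e^{Y_n}$. The entropy inequality
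$$\theta\,\mathbb E_Q|Y_n|\le D_{\mathrm{KL}}(Q\|Q_2^\dagger)+\log\mathbb E_{Q_2^\dagger}e^{\theta|Y_n|}$$
gives the claim with remainder $2\log\mathbb E_{Q_2^\dagger}e^{\theta|Y_n|}$.

The path $\bar x$ of Appendix B.1 is a function of $X$ and converges uniformly to $Z^*$ in probability, also when $R=0$. Approximating $Y$ in $L^1$ by bounded continuous functionals of the path therefore shows that $Y_n\to0$ in $L^1$. By Jensen's inequality, every exponential moment of $Y_n$ is bounded in $n$, so $\mathbb E_2e^{\theta|Y_n|}\to1$. Hence the remainder vanishes in probability under the second model, and by absolute continuity under the first. ∎

The lemma applies in both directions with $\theta$ arbitrarily large, and the families $\mathcal A,\mathcal G$ do not depend on $h$. We may therefore take $h=\frac12\nabla\cdot\Sigma$ from now on. The prior dynamics are then reversible with respect to Lebesgue measure.

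### A.3 Kinetic Energy and Fisher Information

Define $v$ from $f$ by (1), and let $m$ be the mean of $q$. With $\xi=z-m$ and $B=\mathbb E[v\xi^\top]$, the continuity equation gives $\dot m=\mathbb Ev$ and $\frac d{dt}\operatorname{Cov}(q)=B+B^\top$. Set
$$K=\tfrac12\mathbb E|v|_G^2,\qquad F=\tfrac18\mathbb E|\nabla\log q|_\Sigma^2,\qquad H(q)=\int q\log q.$$

**Lemma 6 (Action).** *Let $R\succ0$. Every $Q\in\mathcal G$ with finite negative ELBO satisfies*
$$\mathcal L(Q)\ge\mathcal R+\tfrac12H(q_0)+\tfrac12H(q_T)+\int_0^T(K+F)\,dt,\tag{6}$$
*where $\mathcal R=-\mathbb E\log p_0(Z_0)-\sum_i\mathbb E\log\mathcal N(x_i\mid Z_{t_i},R)$ depends only on means and covariances. Equality holds in (6) for $Q^\dagger$ and for the processes constructed in Appendix B.*

*Proof.* By (1), $\frac12\mathbb E|f-h|_G^2=K+F+\frac12\mathbb E[v\cdot\nabla\log q]$. For Gaussian marginals, and for the smooth compactly supported perturbations of Appendix B.4, the continuity equation gives $\mathbb E[v\cdot\nabla\log q]=\frac d{dt}H(q)$. Now apply (5).

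For $Q^\dagger$, write $q\propto\alpha u$, with $\alpha$ the unnormalized filtering density and $u$ the likelihood of the future observations. The forward drift is $h+\Sigma\nabla\log u$, and by reversibility the backward drift is $h+\Sigma\nabla\log\alpha$. We compute the relative entropy to the prior dynamics started from Lebesgue measure, which is $D_{\mathrm{KL}}(Q^\dagger\|\mathbb P)+\mathbb E\log p_0(Z_0)$, in both time directions. It equals
$$H(q_0)+\tfrac12\int\mathbb E|\nabla\log u|_\Sigma^2\,dt=H(q_T)+\tfrac12\int\mathbb E|\nabla\log\alpha|_\Sigma^2\,dt.$$
Since $v=\frac12\Sigma\nabla\log(u/\alpha)$, averaging the two sides and using the parallelogram law gives equality in (6). ∎

## B Proofs for Section 3

We compare processes with the same mean and covariance, so that the observation terms cancel. We first localize the marginals and compare $K$ and $F$ with their Gaussian values. We then show that the errors are negligible for near-optimal processes, and construct the skewed process.

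Put $\ell=\Delta^{1/4}$. We write $A\lesssim A'$ for $A\le C(\log n)^CA'$, and $\tilde O(A')$ for a quantity of norm $\lesssim A'$. Constants depend only on the model and on the cutoff $N$ of Appendix B.4, and $n$ is large.

### B.1 Localization

Split $\{0,\dots,n\}$ into blocks of between $\sqrt n$ and $3\sqrt n$ consecutive indices. Let $\bar x$ be the piecewise linear path that equals the average observation of each block at the first time of that block, and is constant on the last block. Put $M(Z)=\sup_t|Z_t-\bar x(t)|$ and $r=\ell\log n$.

A block lasts a time of order $\ell^2$. The oscillation of $Z^*$ over two neighboring blocks and the block averages of the errors are therefore sub-Gaussian at scale $\ell$, so $\Pr(M(Z^*)>\theta\ell)\le Cne^{-c\theta^2}$. Given $X$, the path $Z^*$ has law $Q^\dagger$. Markov's inequality and union bounds show that, with probability tending to one,
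$$M(Z^*)\le r,\qquad\sup|Z^*|\lesssim1,\qquad\sup|\dot{\bar x}|\lesssim\ell^{-1},\qquad\mathbb E_{Q^\dagger}\big[(1+M)^{10}\mathbf 1_{M>r}\big]\le n^{-10},\tag{7}$$
and every partial sum of the $\varepsilon_i$ within a block is $\tilde O(\ell^{-1})$. We fix such data for the rest of this appendix.

Call a pair $(q,P)$ *localized* if $\operatorname{Cov}(q)\preceq P\preceq\operatorname{Cov}(q)+\ell^5I$, $\operatorname{tr}P\lesssim\ell^2$, and
$$\mathbb E_q\big[|\xi|^j|A\xi|^2\big]\lesssim\ell^j\operatorname{tr}(APA^\top)\quad\text{for all matrices }A\text{ and }0\le j\le8.\tag{8}$$

**Lemma 7 (Localization).** *At every time, $(q,P)$ is localized and $|m-\bar x|\lesssim\ell$ in each of these cases:*

1. *$Q\in\mathcal G$, $D_{\mathrm{KL}}(Q\|Q^\dagger)\le\log n$ and $P=\operatorname{Cov}(q)$;*
2. *$Q=Q^\dagger$ and $P=\operatorname{Cov}(q)+\ell^5I$.*

*Proof.* In the first case, data processing and (7) give $Q(M>r)\le(\log n+\log2)/(10\log n)\le1/4$. A Gaussian with mass $3/4$ on a ball of radius $r$ has its mean in the ball and covariance $O(r^2)$. Gaussian moment bounds then give (8).

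In the second case, $|m-\bar x|\le\mathbb EM\le2r$, so $|\xi|\le M+2r$. The event $M\le r$ contributes at most $(3r)^j\operatorname{tr}(APA^\top)$ to (8). Its complement contributes $O(n^{-10}|A|^2)$, and $|A|^2\le\ell^{-5}\operatorname{tr}(APA^\top)$. The same splitting bounds $\operatorname{tr}P$. ∎

A *triple* $(m,P,B)$ consists of paths with $\dot m,B\in L^2$, $\dot P=B+B^\top$, $P\succ0$, $|m-\bar x|\lesssim\ell$ and $\operatorname{tr}P\lesssim\ell^2$. Each case of Lemma 7 provides one.

A triple defines a process with marginals $\mathcal N(m,P)$ and velocity $v_0=\dot m+BP^{-1}\xi$. Let $K_0,F_0$ be its two energies and $J$ its negative ELBO. With $L$ the Cholesky factor of $P$, this velocity has the form (2), with the skew-symmetric matrix $\Omega=L^{-1}(BL^{-\top}-\dot L)$. Approximating $\dot m$ and $B$ in $L^2$ by continuous functions changes $J$ arbitrarily little. Hence
$$0\le\operatorname{gap}_n(\mathcal A)\le J+\log p(X).\tag{9}$$

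### B.2 Comparison at a Fixed Time

Fix a triple and a time, and define
$$\beta^2=\operatorname{tr}\big(G(m)BP^{-1}B^\top\big),\qquad\kappa^2=\ell^2\operatorname{tr}P^{-1},\qquad\mathcal E=\ell^2|\dot m|^2+\beta^2+\kappa^2.$$
Then $1\lesssim\kappa$ and $|B|\lesssim\ell\beta$. In the next two lemmas, $q$ has mean $m$ and $(q,P)$ is localized.

**Lemma 8 (Kinetic Energy).** *Let $v\in L^2(q)$ with $\mathbb Ev=\dot m$.*

1. *If $\mathbb E[v\xi^\top]=B$, then $K\ge K_0-\tilde O(\ell\mathcal E)$.*
2. *If $P=\operatorname{Cov}(q)$ and $\mathbb E|v-v_0|^2\lesssim\ell^2\mathcal E$, then $K=K_0+\tilde O(\ell\mathcal E)$.*
3. *$K_0=\frac12|\dot m|^2_{G(m)}+\frac12\beta^2+\tilde O(\ell^2|\dot m|^2+\ell|\dot m|\beta+\ell\beta^2)$.*

*Proof.* Write $v=\dot m+w$. Expand $G$ about $m$, to second order in the term quadratic in $\dot m$ and to first order in the cross term. By (8),
$$\begin{aligned}K={}&\tfrac12|\dot m|_{G(m)}^2+\tfrac14\sum_{a,b}P_{ab}\,\dot m^\top\partial_{ab}G(m)\dot m+\sum_c\dot m^\top\partial_cG(m)\,\mathbb E[w\xi_c]\\&+\tfrac12\mathbb E|w|_G^2+\tilde O\big(\ell^3|\dot m|^2+\ell\,\mathbb E|w|^2\big).\end{aligned}$$
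If $P=\operatorname{Cov}(q)$ and $w=BP^{-1}\xi$, then $\mathbb E[w\xi^\top]=B$, and (8) gives $\mathbb E|w|_G^2=(1+\tilde O(\ell))\beta^2$. This proves the third claim, and the second follows by Cauchy–Schwarz.

For the first, put $\zeta=G(m)BP^{-1}\xi$. Then
$$\mathbb E|w|_G^2\ge2\,\mathbb E[w\cdot\zeta]-\mathbb E|\zeta|_\Sigma^2\ge(1-\tilde O(\ell))\beta^2.$$
Absorb the error $\tilde O(\ell\,\mathbb E|w|^2)$ into $\frac12\mathbb E|w|^2_G$ and apply this bound. ∎

To treat the Fisher information, put $y=P^{-1}\xi$ and
$$e=\nabla\log q+y,\qquad U=\sum_c\xi_c\,\partial_c\Sigma(m)\,y-\nabla\cdot\Sigma(m),\qquad\mathcal D\vartheta=y\cdot\vartheta-\nabla\cdot\vartheta.$$
If $F<\infty$, integration by parts gives, for every polynomial field $\vartheta$,
$$\mathbb E_q[e\cdot\vartheta]=\mathbb E_q[\mathcal D\vartheta].\tag{10}$$

In coordinates with $\Sigma(m)=I$ and $P=\operatorname{diag}(P_a)$, and with $\eta_a=\xi_a/\sqrt{P_a}$, we have $U_a=\sum_{b,c}S_{abc}\sqrt{P_c/P_b}\,\mathrm{He}_{bc}(\eta)$. Hence
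$$\mathcal DU=\sum_{a,b,c}C_{abc}\mathrm{He}_{abc}(\eta),\qquad C_{abc}=\frac{P_cS_{abc}+P_aS_{bca}+P_bS_{cab}}{3\sqrt{P_aP_bP_c}}.$$
The operator $\mathcal D\nabla$ multiplies $\mathrm{He}_{abc}$ by $P_a^{-1}+P_b^{-1}+P_c^{-1}$. There is therefore a unique linear combination $\varphi$ of the $\mathrm{He}_{abc}$ with $\mathcal D(\Sigma(m)\nabla\varphi)=\mathcal DU$. Define
$$\gamma(m,P)=\frac1{32}\mathbb E_{\mathcal N(m,P)}|\nabla\varphi|^2_{\Sigma(m)}=\frac6{32}\sum_{a,b,c}\frac{C_{abc}^2}{P_a^{-1}+P_b^{-1}+P_c^{-1}}.\tag{11}$$
This is (3) with $P_a$ in place of $\lambda_a$. It is invariant under scaling of $P$, and it is smooth because $\varphi$ solves an invertible linear system.

**Lemma 9 (Fisher Information).** *If $F<\infty$, then*
$$8(F-F_0)\ge\mathbb E|e|_\Sigma^2-\mathbb E[e\cdot U]+\tilde O\big(\ell\,\mathbb E|e|^2+\ell\kappa^2\big),\tag{12}$$
*with equality if $P=\operatorname{Cov}(q)$. Moreover:*

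1. *$F_0=\frac18\operatorname{tr}(\Sigma(m)P^{-1})+\tilde O(\kappa^2)$ and $F\ge F_0-\tilde O(\kappa^2)$.*
2. *If $P/\ell^2$ lies in a fixed compact set of positive definite matrices, then $F\ge F_0-\gamma(m,P)-\tilde O(\ell)$.*

*Proof.* *Step 1: an exact identity.* Expanding $\nabla\log q=e-y$ and integrating by parts gives
$$8F=\mathbb E\big[\operatorname{tr}(\Sigma P^{-1})+(\nabla\cdot\Sigma)\cdot y\big]+\mathbb E|e|_\Sigma^2-\mathbb E[e\cdot\Sigma y].$$
In the first expectation, expand $\Sigma$ to second order and $\nabla\cdot\Sigma$ to first order. The resulting polynomial is quadratic, and by (8) the remainders contribute $\tilde O(\ell\kappa^2)$. Replacing $\operatorname{Cov}(q)$ by $P$ costs $O(\ell^3\kappa^2)$. Since $e=0$ for $\mathcal N(m,P)$, this expectation is $8F_0+\tilde O(\ell\kappa^2)$. The same expansion gives the formula for $F_0$.

*Step 2: the cross term.* We have $\mathbb Ee=0$ and $\mathbb E[ey^\top]=P^{-1}(\operatorname{Cov}(q)-P)P^{-1}\preceq0$. Thus $\mathbb E[e\cdot\Sigma(m)y]\le0$, with equality if $P=\operatorname{Cov}(q)$. By (8),
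$$\mathbb E\big[e\cdot(\Sigma-\Sigma(m))y\big]=\mathbb E[e\cdot U]+\tilde O\big(\ell\kappa\,(\mathbb E|e|^2)^{1/2}\big).$$
This proves (12). Since $\mathbb E|U|^2\lesssim\kappa^2$, completing the square gives $F\ge F_0-\tilde O(\kappa^2)$.

*Step 3: the sharp bound.* By (10), $\mathbb E[e\cdot U]=\mathbb E[e\cdot\Sigma(m)\nabla\varphi]$. Under the hypothesis of the second claim, $\nabla\varphi$ is a quadratic polynomial in $\xi/\ell$ with bounded coefficients. The polynomial $|\nabla\varphi|^2_{\Sigma(m)}-32\gamma$ has Gaussian mean zero. By its Hermite expansion it equals $\mathcal D\vartheta$, where $\vartheta/\ell$ is a cubic polynomial field in $\xi/\ell$ with bounded coefficients. Equations (8) and (10) give
$$\mathbb E_q|\Sigma(m)\nabla\varphi|_G^2=32\gamma+\tilde O(\ell)+\tilde O(\ell)(\mathbb E|e|^2)^{1/2}.$$
In (12), set aside $\ell\,\mathbb E|e|^2$ to absorb the last error, and complete the square in $e$. This yields $8(F-F_0)\ge-8\gamma-\tilde O(\ell)$. ∎

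### B.3 Near-Optimal Triples

The strictly convex function $\Pi\mapsto\frac18\operatorname{tr}(\Sigma(m)\Pi^{-1})+\frac12\operatorname{tr}(R^{-1}\Pi)$ on positive definite matrices attains its minimum $\mu(m)$ at the solution $\Pi(m)$ of $\Pi R^{-1}\Pi=\Sigma(m)/4$. The functions $\mu,\Pi,\Pi^{-1}$ are bounded and Lipschitz. In the coordinates of (3), $\Pi=\frac12\operatorname{diag}(\lambda_a)$, so $\gamma(m,\Pi(m))=\gamma_R(m)$.

Call a triple *near-optimal* if
$$J+\log p(X)\lesssim1+\int(\ell\mathcal E+\kappa^2)\,dt.\tag{13}$$

**Lemma 10 (A Priori Bounds).** *A near-optimal triple satisfies $\int\mathcal E\,dt\lesssim1$. There is a set $\mathcal T\subset[0,T]$ on which $P/\ell^2=\Pi(m)+o(1)$ uniformly, and*
$$\int_{\mathcal T^c}(1+\kappa^2)\,dt\lesssim\ell,\qquad\int_{\mathcal T}\gamma(m,P)\,dt=\Lambda+o(1).$$

*Proof.* *Step 1: separate the mean.* Let $\|\cdot\|$ be the norm of $L^2[0,T]$, and define
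$$V=\tfrac18\operatorname{tr}(\Sigma(m)P^{-1})+\frac{\operatorname{tr}(R^{-1}P)}{2\ell^4}-\frac{\mu(m)}{\ell^2}\ge0,$$
$$\Psi(m)=-\sum_i\log\mathcal N(x_i\mid m(t_i),R)+\int\Big(\tfrac12|\dot m|^2_{G(m)}+\frac{\mu(m)}{\ell^2}\Big)dt.$$
The sum $\sum_i\operatorname{tr}(R^{-1}P(t_i))$ differs from $\ell^{-4}\int\operatorname{tr}(R^{-1}P)\,dt$ by $O(\sup|P|+\int|\dot P|)=\tilde O(\ell^2+\ell\int\beta)$. Lemmas 6, 8 and 9 therefore give
$$\begin{aligned}J={}&\Psi(m)+\tfrac12H(q_0)+\tfrac12H(q_T)+\int\big(\tfrac12\beta^2+V\big)dt\\&+\tilde O\Big(1+\int\big(\ell^2|\dot m|^2+\ell|\dot m|\beta+\ell\beta^2+\kappa^2\big)dt\Big).\end{aligned}\tag{14}$$
The two $H$ terms are nonnegative because $P$ is small, and $\kappa^2\le C(1+\ell^2V)$. Combining (13), (14) and Young's inequality,
$$\Psi(m)+\int\big(\tfrac14\beta^2+\tfrac12V\big)dt\le-\log p(X)+\tilde O\big(1+\ell^2\|\dot m\|^2\big).\tag{15}$$

For $m_1\in\{m,\bar x\}$, consider the triple with mean $m_1$, covariance $P_1=\ell^2\Pi(m_1)$ and $B_1=\dot P_1/2$. It has $V=0$, $\kappa\le C$, $\beta\le C\ell|\dot m_1|$ and $H=O(\log n)$. By (9) and (14),
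$$-\log p(X)\le\Psi(m_1)+\tilde O\big(1+\ell^2\|\dot m_1\|^2\big).\tag{16}$$

*Step 2: bound the speed of the mean.* With $m_1=\bar x$, (15) and (16) give $\Psi(m)-\Psi(\bar x)\lesssim1+\ell^2\|\dot m\|^2$. For a lower bound, put $u=m-\bar x=\tilde O(\ell)$. Convexity of the observation term, (7) and $n\ell^2=O(\ell^{-2})$ give
$$\Psi(m)-\Psi(\bar x)\ge c\|\dot m\|^2-\sum_i\varepsilon_i^\top R^{-1}u(t_i)-\tilde O(\ell^{-2}).$$
Summation by parts in each of the $O(\ell^{-2})$ blocks bounds the sum by
$$\tilde O(\ell^{-1})\Big(\ell^{-2}\sup|u|+\int|\dot u|\,dt\Big)=\tilde O\big(\ell^{-2}+\ell^{-1}\|\dot m\|\big).$$
It follows that $\|\dot m\|\lesssim\ell^{-1}$.

*Step 3: bound the covariance.* With $m_1=m$, (15) and (16) now give $\int(\beta^2+V)\,dt\lesssim1$, and hence $\int\mathcal E\,dt\lesssim1$. Let $\mathcal T=\{t:V\le1/\ell\}$. Its complement has measure $\lesssim\ell$, so $\kappa^2\le C(1+\ell^2V)$ gives the first displayed bound of the lemma. On $\mathcal T$, the matrix $P/\ell^2$ attains the minimum defining $\mu(m)$ up to $\ell$. By coercivity and strict convexity, it is $\Pi(m)+o(1)$ uniformly. Since $\sup|m-Z^*|\lesssim\ell$, the last claim follows. ∎

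### B.4 The Skewed Process

**Lemma 11 (Gain from Skewness).** *For every near-optimal triple and every fixed $N$, there is a process $Q'$ with marginals of the form in Theorem 2 and*
$$\mathcal L(Q')\le J-\Lambda+\epsilon_N+o(1),$$
*where $\epsilon_N$ depends only on $N$ and the model, and tends to zero as $N\to\infty$.*

*Proof.* *Step 1: the marginals.* Let $L=P^{1/2}$ and $\eta=L^{-1}\xi$. At covariance $\ell^2\Pi(m)$, the polynomial $\varphi$ equals $\ell\sum\Phi_{abc}(m)\mathrm{He}_{abc}$ in the whitened state, with $\Phi$ bounded, Lipschitz and independent of $\ell$. Fix a smooth cutoff $\psi_0$ that equals one on the unit ball and vanishes outside the ball of radius two. Put $\nu_N(\eta)=\nu(\eta)\psi_0(\eta/N)$ and
$$\chi=-\frac1{2\nu}\sum_{a,b,c}\Phi_{abc}(m)\,\partial_{abc}\nu_N,\qquad q'=\mathcal N(m,P)\,(1+\ell\chi).$$
For large $n$, $|\ell\chi|\le1/2$. Third derivatives of $\nu_N$ integrate to zero against quadratic polynomials, so $q'$ is a density with mean $m$ and covariance $P$. It is localized, it leaves $\mathcal R$ unchanged, and it changes $H$ by $D_{\mathrm{KL}}(q'\|\mathcal N(m,P))=O(\ell^2)$.

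*Step 2: the velocity.* Put $A=BL^{-1}$, so that $|A|\le C\beta$. In an eigenbasis of $L$, with eigenvalues $L_a$,
$$\dot L_{ab}=\frac{A_{ab}L_b+A_{ba}L_a}{L_a+L_b}.$$
Hence $\Omega=L^{-1}(A-\dot L)$, which is skew-symmetric, satisfies $|L\Omega|\le C\beta$. Define
$$v'=\dot m+\dot L\eta+L\,\frac{\Omega\eta+\ell\varpi}{1+\ell\chi},\qquad\varpi_a=\frac1{2\nu}\sum_{b,c}\Big(\frac d{dt}\Phi_{abc}(m)\Big)\partial_{bc}\nu_N.$$
The continuity equation holds because $\nabla\cdot(\nu\Omega\eta)=0$ and, at fixed $\eta$, $\nabla\cdot(\nu\varpi)=-\nu\,\partial_t\chi$. Moreover,
$$|v'-v_0|=\frac{\ell\,|L\varpi-\chi L\Omega\eta|}{1+\ell\chi}\lesssim\ell(\ell|\dot m|+\beta).$$
By Lemmas 8 and 10, the integrated kinetic energy changes by $o(1)$.

*Step 3: the Fisher information.* Here $e=\ell L^{-1}\nabla_\eta\chi/(1+\ell\chi)$ is $O(\kappa)$, and (12) is an equality. The times in $\mathcal T^c$ therefore contribute $\tilde O(\ell)$. Uniformly on $\mathcal T$,
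$$8(F-F_0)=\mathbb E_\nu\big[|e_N|^2_{\Sigma(m)}-e_N\cdot U\big]+o(1),\qquad e_N=\Pi(m)^{-1/2}\nabla_\eta\chi,$$
with $U$ evaluated at covariance $\ell^2\Pi(m)$. As $N\to\infty$, $e_N\to\frac12\nabla\varphi$ in $L^2(\nu)$, uniformly in $m$. Also $\mathbb E_\nu[\nabla\varphi\cdot U]=\mathbb E_\nu[\varphi\,\mathcal DU]=32\gamma_R(m)$. The displayed expectation thus tends to $(\frac14-\frac12)\,32\gamma_R(m)=-8\gamma_R(m)$. Integrating in time and using (6) finishes the proof. ∎

### B.5 Proof of Theorems 1 and 2

*Step 1: the upper bound.* Take the triple of $Q^\dagger$ from Lemma 7. Replacing the true marginals by $\mathcal N(m,P)$ changes $\mathcal R$ by $O(n\ell^5)=O(\ell)$. It does not increase $H$, since Gaussians maximize entropy under a covariance bound. By Lemma 6 and the first claims of Lemmas 8 and 9,
$$-\log p(X)=\mathcal L(Q^\dagger)\ge J-O(\ell)-\tilde O\Big(\int(\ell\mathcal E+\kappa^2)\,dt\Big).$$
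The triple is therefore near-optimal. By Lemma 10, we can repeat the comparison with the sharp bound of Lemma 9 on $\mathcal T$ and the crude one on $\mathcal T^c$. This gives
$$-\log p(X)\ge J-\Lambda-o(1).\tag{17}$$
By (9), $\operatorname{gap}_n(\mathcal A)\le\Lambda+o(1)$.

*Step 2: the lower bound.* Since $\Lambda$ is bounded, it suffices to consider $Q\in\mathcal G$ with $D_{\mathrm{KL}}(Q\|Q^\dagger)\le\log n$. For its triple, $F=F_0$, so Lemmas 6 and 8 give $\mathcal L(Q)\ge J-\tilde O(\ell\int\mathcal E\,dt)$. This triple is near-optimal too, and Lemma 10 yields $\mathcal L(Q)\ge J-o(1)$. With $Q'$ from Lemma 11,
$$D_{\mathrm{KL}}(Q\|Q^\dagger)\ge\mathcal L(Q)-\mathcal L(Q')\ge\Lambda-\epsilon_N-o(1),$$
uniformly in $Q$. Let $n\to\infty$ and then $N\to\infty$. Since $\mathcal A\subset\mathcal G$, Theorem 1 follows.

*Step 3: closing the gap.* Apply Lemma 11 to the triple of Step 1. By (17), $D_{\mathrm{KL}}(Q'\|Q^\dagger)\le\epsilon_N+o(1)$. Letting $N$ grow sufficiently slowly with $n$ proves Theorem 2. ∎

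## C Proofs for Section 4

For $R=0$, the true posterior is a concatenation of independent bridges. The divergence of any $Q$ is at least the sum of the divergences of its restrictions to the intervals, with equality when these restrictions are independent. We expand the drift of one bridge, prove matching bounds on one interval, and sum.

### C.1 The Bridge Drift

Let $k_t(z,z')$ be the transition density and $\operatorname{dist}$ the distance of the Riemannian metric $G$. We use two known estimates, both valid under our assumptions.

First, for $z'$ in a compact set and $|z-z'|$ and $t$ small,
$$k_t(z,z')=t^{-d/2}e^{-\operatorname{dist}(z,z')^2/(2t)}\big(c_0(z,z')+t\,c_1(t,z,z')\big).\tag{18}$$
Here $c_0$ is smooth and positive, $c_0(z,z)=\det(2\pi\Sigma(z))^{-1/2}$, and $c_1,\nabla_zc_1$ are bounded (Ben Arous, 1988; Neel & Sacchelli, 2020, Theorem 3, symmetric Riemannian case).

Second, for all $z,z'$ and $t\le1$ (Sheu, 1991),
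$$|\nabla_z\log k_t(z,z')|\le C\big(t^{-1/2}+|z-z'|/t\big).\tag{19}$$

Fix an interval whose endpoint $x_{i+1}$ lies in a given compact set. Choose affine coordinates with $x_{i+1}=0$ and $\Sigma(0)=I$. The Christoffel symbols of $G$ at zero are $\Gamma_{abc}=-\frac12(S_{abc}+S_{acb}-S_{bca})$, and we write $\Gamma(u,u')_a=\sum_{b,c}\Gamma_{abc}u_bu'_c$. The vector $-\frac12\Sigma\nabla_z\operatorname{dist}(z,0)^2$ is the initial velocity of the geodesic from $z$ to zero, and so equals $-z+\frac12\Gamma(z,z)+O(|z|^3)$.

Rescale by $\delta=\sqrt\Delta$, $z=\delta u$ and $t=t_i+s\Delta$, and put $\tau=1-s$. The bridge starts at $u_0=x_i/\delta$ and has diffusion matrix $\Sigma_\delta(u)=\Sigma(\delta u)$. Before rescaling, its drift is $h+\Sigma\nabla\log k_{\tau\Delta}(\cdot,0)$. After rescaling, it is
$$f^\dagger(s,u)=-\frac u\tau+\delta\Big(c_*+\frac{\Gamma(u,u)}{2\tau}\Big)+O\Big(\delta^2\big(1+|u|/\sqrt\tau\big)^3\Big)\tag{20}$$
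for a bounded constant vector $c_*$. For small $|\delta u|$ this follows from (18). For $|\delta u|$ bounded below, (19) shows that the error term dominates all other terms.

Define the quadratic fields
$$\sigma_a(\eta)=\sum_{b,c}\bar S_{abc}\mathrm{He}_{bc}(\eta),\qquad\omega_a(\eta)=\sum_{b,c}S^\circ_{bca}\mathrm{He}_{bc}(\eta).$$
The field $\sigma$ is the gradient of $\frac13\sum\bar S_{abc}\mathrm{He}_{abc}$. The field $\omega$ satisfies $\nabla\cdot(\nu\omega)=0$, because $S^\circ$ has zero symmetrization. They are orthogonal in $L^2(\nu)$, with $\mathbb E|\sigma|^2=2|\bar S|^2$ and $\mathbb E|\omega|^2=2|S^\circ|^2$. From the definitions,
$$\sum_{b,c}S_{abc}\mathrm{He}_{bc}=\sigma_a-\tfrac12\omega_a,\qquad\sum_{b,c}\Gamma_{abc}\mathrm{He}_{bc}=\omega_a-\tfrac12\sigma_a.$$
Both bounds involve the residual
$$\rho_s=\tfrac12\big(\sigma-\tfrac12\omega\big)+\tfrac s2\big(\omega-\tfrac12\sigma\big)=\frac{2-s}4\,\sigma+\frac{2s-1}4\,\omega.\tag{21}$$
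Since $\int_0^1(2-s)^2ds=7/3$ and $\int_0^1(2s-1)^2ds=1/3$,
$$\frac12\int_0^1\mathbb E|\rho_s|^2\,ds=\frac{7|\bar S|^2+|S^\circ|^2}{48},\tag{22}$$
where the two summands come from $\sigma$ and $\omega$ respectively.

### C.2 Bounds on One Interval

For marginals $\mathcal N(m,P)$ in the rescaled coordinates, put $\xi=u-m$ and $\eta=P^{-1/2}\xi$. Equation (1) reads
$$f=v-\tfrac12\Sigma_\delta(m)P^{-1}\xi-\tfrac12\Big[\big(\Sigma_\delta(u)-\Sigma_\delta(m)\big)P^{-1}\xi-\nabla\cdot\Sigma_\delta(u)\Big].\tag{23}$$
When $P$ is close to a multiple of the identity, the bracket equals $\delta(\sigma-\frac12\omega)$ to leading order.

*Step 1: an affine gauge.* Suppose $|u_0|\le\log n$. Let $A=-I/\tau+\delta\,\Gamma(u_0,\cdot)$, and solve
$$\dot m=-\frac m\tau+\delta\Big(c_*+\frac\tau2\Gamma(u_0,u_0)+\frac s2\,\mathbb E_\nu\Gamma(\eta,\eta)\Big),\qquad\dot P=AP+PA^\top+\Sigma_\delta(m),$$
with $m(0)=u_0$ and $P(0)=0$. The transition matrix of $A$ from $s'$ to $s$ is $\frac{1-s}{1-s'}(I+\tilde O(\delta))$. Variation of constants gives, uniformly in $s$,
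$$m=\tau u_0+\tilde O(\delta\sqrt\tau),\qquad P=s\tau\big(I+\tilde O(\delta)\big).$$
The affine velocity $v=\dot m+(A+\frac12\Sigma_\delta(m)P^{-1})\xi$ generates these marginals. It therefore defines a Gauge Matching process pinned at both endpoints. Substituting into (23) and (20) gives
$$f=\dot m+A\xi-\tfrac\delta2\big(\sigma-\tfrac12\omega\big),\qquad f^\dagger=\dot m+A\xi+\tfrac{\delta s}2\big(\omega-\tfrac12\sigma\big),$$
each up to an error $\tilde O(\delta^2(1+|\eta|)^3)$ that is uniform in $s$. Thus $f-f^\dagger=-\delta\rho_s$ up to this error.

We have $\int_0^1\mathbb E|f|\,ds<\infty$. Apply Appendix A.1 with the bridge as reference on $[0,s_1]$, and let $s_1\uparrow1$. By (22), the divergence is
$$\frac\Delta{48}\big(7|\bar S|^2+|S^\circ|^2\big)+\tilde O(\Delta^{3/2}).$$

*Step 2: a quadratic gauge.* Add to this velocity the field
$$\frac{\delta(2s-1)}{4\sqrt{s\tau}}\,P^{1/2}\omega(\eta).$$
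It preserves the marginals exactly, and it cancels the $\omega$ term of (21) up to $\tilde O(\delta^2(1+|\eta|)^2)$. The divergence becomes $\frac{7\Delta}{48}|\bar S|^2+\tilde O(\Delta^{3/2})$. Since $\omega_a=\frac23\sum_{b,c}(S_{bca}-S_{acb})\mathrm{He}_{bc}$, undoing the scaling shows that this field is generated by (4).

*Step 3: the marginals of any competitor.* We claim that neither leading coefficient can be improved in its family, uniformly over bounded $u_0$ and bounded endpoints. Otherwise there is a violating sequence with $\delta\to0$ and divergence $O(\delta^2)$. We may assume that $u_0$, the endpoint and $S$ converge along it.

By (18) and Scheffé's lemma, the bridge marginal at each $s\in(0,1)$ approaches $\mathcal N(\tau u_0,s\tau I)$ in total variation. By Pinsker's inequality, so does the marginal of the competitor. That marginal is Gaussian, so $m-\tau u_0\to0$ and $P\to s\tau I$.

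Let $f,v$ be the drift and velocity of the competitor from Appendix A.1 and (1). For almost every fixed $s$, (20) and (23) give
$$f-f^\dagger=v+(\text{an affine field})-\delta\rho_s(\eta)+o(\delta)\quad\text{in }L^2(q).\tag{24}$$

*Step 4: test fields.* For a competitor in $\mathcal A$, take $\psi=\rho_s(\eta)$. It is orthogonal in $L^2(q)$ to all affine fields, including $v$.

For a competitor in $\mathcal G$, take $\psi=\frac{2-s}4\sqrt{s\tau}\,P^{-1/2}\sigma(\eta)$. It is again orthogonal to affine fields, and it is the gradient of a cubic polynomial that is $q$-orthogonal to all quadratics. For almost every $s$, the continuity equation gives
$$\mathbb E[v\cdot\nabla\phi]=\mathbb E[\phi\,\partial_s\log q]$$
for all cubic polynomials $\phi$ simultaneously. Since $\partial_s\log q$ is quadratic, $\mathbb E[v\cdot\psi]=0$ in this case too, whatever the gauge.

In both cases, Young's inequality and (24) give
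$$\tfrac12\mathbb E|f-f^\dagger|^2_{\Sigma_\delta^{-1}}\ge-\delta\,\mathbb E[(f-f^\dagger)\cdot\psi]-\tfrac{\delta^2}2\mathbb E|\psi|^2_{\Sigma_\delta}=\delta^2\big(\tfrac12\mathbb E|\psi|^2+o(1)\big).$$
Divide by $\delta^2=\Delta$ and apply (5) and Fatou's lemma. By (22), the lower limit of the divergence divided by $\Delta$ is at least $(7|\bar S|^2+|S^\circ|^2)/48$ for $\mathcal A$, and at least $7|\bar S|^2/48$ for $\mathcal G$. This contradiction proves the claim.

### C.3 Proof of Theorem 3

With probability arbitrarily close to one, $Z^*$ stays in a fixed compact set. With probability tending to one, $|u_0|\le\log n$ on every interval. Concatenating the processes of Step 1 or Step 2 gives the upper bounds: their leading terms are Riemann sums of the stated integrals, and their errors add up to $\tilde O(\sqrt\Delta)$.

For the lower bounds, fix $\theta$ and sum the bound of Steps 3 and 4 over the intervals with $|u_0|\le\theta$. Since $\mathbb E|u_0|^2\le C$, the other intervals have expected total length at most $C/\theta^2$. Their divergences are nonnegative, and the limiting integrands are bounded. Let $n\to\infty$ and then $\theta\to\infty$. ∎

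### C.4 Proof of Corollary 4

If $\Sigma$ is constant, the limit in Theorem 3 is zero. Conversely, suppose that it vanishes almost surely. Since $Z_0^*$ has full support and $|\bar S|$ is continuous, $\bar S\equiv0$.

In normalized coordinates $\partial_cG_{ab}=-S_{abc}$, so $\bar S\equiv0$ says that $u^\top G(z+\theta u)u$ is constant in $\theta$ for all $z,u$. This is the classical Killing tensor equation. It implies
$$(z'-z)^\top\big(G(z')-G(z)\big)(z'-z)=0\quad\text{for all }z,z'.$$
Put $z'=\theta u$, divide by $\theta^2$ and let $\theta\to\infty$. Because $G$ is bounded,
$$u^\top G(z)u=\lim_{\theta\to\infty}u^\top G(\theta u)u,$$
which does not depend on $z$. Hence $G$ and $\Sigma$ are constant. ∎
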